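\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[plainpages=false,pdfpagelabels]{hyperref}

\newtheorem*{satz}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\begin{document}

\begin{frontmatter}

\title{Semicircle law and exact convergence rates of the minimum volume ellipsoid estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum volume ellipsoid is a high-breakdown estimator of scatter which, in fixed dimension, converges at the rate $n^{-1/3}$ to a non-Gaussian limit. We determine its spectrum when the dimension $d$ grows with the sample size $n$ and $d/n\to0$. For spherical populations with known center and smooth radial density, the empirical spectral distribution of the standardized estimator tends in probability to the semicircle law, however slowly or quickly $d/n$ vanishes. The width of the semicircle passes through up to three phases, in which it is proportional to $n^{-1/2}$, $n^{-1/4}$ and $n^{-1/3}$, and we find the exact constant in each. For Student populations the width is of order $(d/n)^{1/4}$ until $n$ reaches $d^3$. Beyond this point, the constant is given by the ground state energy of a spherical spin glass. No moments are assumed.
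\end{abstract}

\end{frontmatter}

\section{Introduction}

The eigenvalues of an estimated scatter matrix can be interpreted only if one knows how far sampling noise alone spreads them. For a symmetric $d\times d$ matrix $A$ with eigenvalues $\lambda_1(A)\le\dots\le\lambda_d(A)$, this spread is recorded by the empirical spectral distribution (ESD) $F^A$, which puts mass $1/d$ on each eigenvalue. Let $S$ be the sample covariance matrix of $n$ vectors with i.i.d.\ standardized components having four moments, and let $d\to\infty$ and $d/n\to0$. \citet{baiyin} prove that the ESD of $\sqrt{n/d}\,(S-I)$ then approaches the semicircle law
\begin{equation}\label{semi}
\mathrm dw(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}\ \mathrm dx .
\end{equation}
Building on \citet{dumbgen}, \citet{fg} obtain the same limit, at the same scale, for the M-estimator of \citet{tyler}. They need neither moments nor independent components. The case where $d/n$ has a positive limit is treated by \citet{zcs} and, for Maronna's M-estimators, by \citet{cps}. Non-asymptotic error bounds for Tyler's estimator are due to \citet{fm} and \citet{lr}.

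The estimators in these works solve geodesically convex problems, and they pay for this with a breakdown point of order at most $1/d$ \citep[see][]{dt}. The classical remedy is the \emph{minimum volume ellipsoid} (MVE) of \citet{rousseeuw}, the smallest ellipsoid that covers a prescribed fraction of the data. It solves a combinatorial problem and has no linear expansion. For fixed $d$, \citet{davies} shows that it obeys the cube root asymptotics of \citet{kp}, with a limit described implicitly as the maximizer of a Gaussian process with drift. In growing dimension, rates are available for another cube root procedure, the maximum score estimator \citep{mbr}. We are not aware of a published rate or spectral law for the MVE as $d\to\infty$ and $d/n\to0$.

We prove that the MVE satisfies the semicircle law in this whole range, and we compute its scale. There are two distinct mechanisms. For moderate $n$, the ellipsoid has enough free parameters to pass close to every point of a thin shell of observations. This produces a fourth root rate that is invisible in fixed dimension. For large $n$, the criterion becomes a rough random landscape in about $d^2/2$ variables. We show that its optimizer has the spectrum of a uniformly distributed matrix, and we obtain the norm of the optimizer from the Parisi formula.

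Section \ref{mve} defines the estimator and states the theorem. The proof occupies Section \ref{proofs}, and Section \ref{outlook} lists what remains open.

\section{The minimum volume ellipsoid estimator}\label{mve}

Let $X_1,\dots,X_n$ be a sample in $\R^d$ whose center is known and placed at the origin. Fix $\gamma\in(0,1)$ and put $h=\lceil\gamma n\rceil$. For positive definite $A$, let
\begin{equation}\label{crit}
v(A)=\Big(h\text{-th smallest of }\log X_j^tAX_j,\ 1\le j\le n\Big)-\frac1d\log\det A .
\end{equation}
This criterion is invariant under $A\mapsto cA$. Up to an affine transformation, it is the log-volume of the smallest ellipsoid $\{x:x^tAx\le c\}$ containing $h$ observations. An MVE estimator of shape is a positive definite matrix $V$ with $\det V=1$ such that $V^{-1}$ minimizes $v$. It exists if $h\ge d$ and the data are in general position. Our results hold for any choice of minimizer.

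We consider a spherical population $X=RU$, where $U$ is uniform on the unit sphere and independent of $R>0$. By affine equivariance, the results carry over to $\Omega^{-1/2}V\Omega^{-1/2}$ for an elliptical population with shape matrix $\Omega$, $\det\Omega=1$. The law of $R$ may depend on $d$. Let $Y=\log R^2$ have a differentiable density $p$ and $\gamma$-quantile $q$, and put $f=p(q)$. We assume that, for constants $c,C>0$,
\begin{equation}\label{A}
c\le f=o(d),\qquad \sup|p'|\le Cf^2,\qquad f\cdot(Y-q)\text{ is tight as }d\to\infty .
\end{equation}
The standard normal population satisfies (\ref{A}) with $f$ of order $\sqrt d$. A multivariate t-distribution with fixed degrees of freedom, such as the Cauchy distribution, satisfies it with $f$ tending to a positive constant.

Since $\int|x|\,\mathrm dw(x)=8/(3\pi)$, we measure the spread of the spectrum by
$$\alpha=\frac{3\pi}{8d}\sum_{i=1}^d|\log\lambda_i(V)| .$$

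\begin{satz}
Let $V$ be an MVE estimator computed from $n$ i.i.d.\ observations of a spherical population satisfying (\ref{A}). Let $d\to\infty$ and $d/n\to0$.
\begin{enumerate}
\item The ESD of $(V-I)/\alpha$ converges in probability to the semicircle law (\ref{semi}).
\item We have $\alpha/\alpha_0\toP1$, where
$$\alpha_0=\begin{cases}
\Big(\dfrac{d}{\gamma n}\Big)^{1/2}&\text{if } n/(fd)\to0,\\[2ex]
\Big(\dfrac{8d}{9nf}\Big)^{1/4}&\text{if } n/(fd)\to\infty\text{ and }nf/d^3\to0,\\[2ex]
\Big(\dfrac{27d^3}{32\pi n^2f^2}\Big)^{1/6}&\text{if } nf/d^3\to\infty .
\end{cases}$$
If $n/(fd)$ or $nf/d^3$ has a limit in $(0,\infty)$, then with probability tending to one $\alpha$ is within constant factors of both adjacent expressions.
\end{enumerate}
\end{satz}

For a normal population and $\gamma=1/2$ we have $f\sim\sqrt{d/(4\pi)}$, and the three scales are
$$\Big(\frac{2d}n\Big)^{1/2},\qquad\Big(\frac{16\sqrt{\pi d}}{9n}\Big)^{1/4},\qquad\sqrt{\frac32}\,\Big(\frac dn\Big)^{1/3},$$
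with transitions at $n\asymp d^{3/2}$ and $n\asymp d^{5/2}$. For a t-distribution the first phase is absent, and the fourth root rate holds for $d\ll n\ll d^3$. The familiar cube root rate thus describes the MVE only when $n$ far exceeds the number of parameters.

The theorem also quantifies the cost of using the MVE. By \citet{fg}, Tyler's estimator attains a semicircle of the same width from $d/\alpha_0^2$ observations. In the three phases, this number is $\gamma n$, $(9nfd/8)^{1/2}$ and $(32\pi n^2f^2/27)^{1/3}$.

\section{Proof of the theorem}\label{proofs}

Put $\theta=nf/d^3$ and $\phi(t)=t-1-\log t$. Passing to subsequences, we assume that $\theta$ and $fd/n$ converge in $[0,\infty]$. The Frobenius, spectral and Euclidean norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $|\cdot|$, and $W_1,W_2$ are Wasserstein distances. We write ``w.h.p.'' for ``with probability tending to one''. Unless indicated, the constants $c,C>0$ and those in $O(\cdot)$ do not depend on the auxiliary parameters $\varepsilon,\kappa,T$ below, which are held fixed as $d\to\infty$.

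It suffices to find $\alpha_*\toP0$, with the asymptotics claimed for $\alpha$, such that
\begin{equation}\label{goal}
W_1\big(F^{(\log V)/\alpha_*},w\big)\toP0 .
\end{equation}
Indeed, (\ref{goal}) gives $\alpha/\alpha_*\toP1$, and part 1 follows by exponentiating. After two preparatory steps, we treat separately the cases $\theta\to0$ and $\theta\ge c$.

\subsection{Weighted sums of projections}

Write $X_j=R_jU_j$ and $Y_j=\log R_j^2$. For a vector $a$ of weights, let
$$S(a)=\sum_ja_jU_jU_j^t,\qquad M(a)=\sum_ja_j\big(U_jU_j^t-I/d\big).$$
The matrices $d\,U_jU_j^t-I$ have Frobenius norm $\sqrt{d^2-d}$. Their one-dimensional marginals are conditional expectations of centered Gaussian quadratic forms, and so have bounded subexponential norms. For fixed $a$ and $t\ge d$, Bernstein's inequality and a net of the sphere give, with probability at least $1-e^{-t}$,
\begin{equation}\label{op}
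\|M(a)\|_2\le C\big(|a|\sqrt t+t\max\nolimits_j|a_j|\big)/d .
\end{equation}
We also use Theorem 5.1 of \citet{alpt} on independent subexponential vectors, which here reads as follows. Let $m\le k$, $0<\delta<1/4$ and $\ell=\log(2k/(\delta m))$. With probability at least $1-(1+3\log m)e^{-2\sqrt m\,\ell}$, all $a\in\R^k$ with at most $m$ nonzero entries satisfy
\begin{equation}\label{rip}
\Big|\|M(a)\|_F^2-\big(1-\tfrac1d\big)|a|^2\Big|\le C\Big(\delta+\frac{\sqrt m\,\ell}d+\frac{m\ell^2}{d^2}\Big)|a|^2 .
\end{equation}

\begin{prop}\label{weights}
(a) Let $2d\le m\le k$ and $\ell=\log(ek/m)$. With probability at least $1-Ce^{-\sqrt m\,\ell}$, every $a\in\R^k$ with $m$ entries equal to $d/m$ and all others zero satisfies
$$\lambda_1(S(a))\ge e^{-C\ell},\qquad-\log\det S(a)\le C\ell\,(d^2/m+\ell^2).$$
(b) Let $k/d\to\infty$ and $k=o(d^2)$, and fix $L\ge1$. Uniformly over $a\in[0,Ld/k]^k$ with $\sum_ja_j=d$,
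$$W_2\big(F^{\sqrt d\,\log S(a)/|a|},w\big)\toP0,\qquad-\log\det S(a)=\big(\tfrac12+o_P(1)\big)|a|^2 .$$
\end{prop}

\begin{proof}
In both parts, $S(a)=I+M(a)$ and $-\log\det S(a)=\sum_i\phi(\lambda_i(S(a)))$.

(a) By (\ref{op}) with unit weights and $t=k$, all these $S(a)$ have spectral norm at most $Ck/m$. For a unit vector $y$, the variable $\sqrt d\,y^tU_j$ has a bounded density, so $P(y^tS(a)y\le4\tau)\le(C\tau)^{m/2}$. Take a union bound over the at most $(ek/m)^m$ supports and over a net of mesh $c\sqrt{\tau m/k}$, which has at most $(Ck/(\tau m))^{m/4}$ points. For $\tau=c(m/k)^9$, this gives $\lambda_1(S(a))\ge\tau$ for all $a$, outside an event of probability $2e^{-m\ell}$. Hence $\phi(\lambda)\le C\ell(\lambda-1)^2$ on the spectrum, and (\ref{rip}) with $\delta=1/8$ gives the second bound.

(b) Let $g_j$ be standard normal vectors with directions $U_j$. For deterministic weights in the stated range, the ESD of $(\sqrt d/|a|)(\sum_ja_jg_jg_j^t/d-I)$ tends to $w$. This is the weighted form of the Bai--Yin theorem \citep{wp}. Since $\e\|\sum_ja_jg_jg_j^t/d-S(a)\|_F^2=2|a|^2/d$, the same holds for $\sqrt d\,M(a)/|a|$.

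Let $\chi$ be bounded and $1$-Lipschitz, and consider $d^{-1}\tr\chi(\sqrt d\,M(a)/|a|)$. For unit vectors, the nuclear norm of $UU^t-U'U'^t$ is at most $2|U-U'|$. So this statistic is a $2/\sqrt d$-Lipschitz function of $(U_1,\dots,U_k)$. By concentration on products of spheres \citep{ledoux}, it deviates from its mean by $\varepsilon$ with probability at most $2e^{-c\varepsilon^2d^2}$. By (\ref{rip}) with $m=k$, it is w.h.p.\ also a $2$-Lipschitz function of $a/|a|$. An $\varepsilon$-net of these directions has $e^{o(d^2)}$ points, so the weak convergence to $w$ is uniform in $a$.

By (\ref{rip}), the second moments converge uniformly too. Therefore $\sqrt d\,M(a)/|a|$ has an ESD tending to $w$ in $W_2$, and its squared eigenvalues are uniformly integrable. At least $k/(2L)$ weights exceed $d/(2k)$, so (a) bounds $\lambda_1(S(a))$ away from zero. As $|a|^2/d\le Ld/k\to0$, both claims follow by expanding $\log$ and $\phi$ at $1$.
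\end{proof}

\subsection{Localization}

In this and the next subsection, we order the sample so that $Y_1<\dots<Y_n$. The $U_j$ remain i.i.d.\ and independent of the $Y_j$. Put
$$m=\big\lfloor\min\{h/2,\ \sqrt{nfd}+nf/d\}\big\rfloor .$$
Then $m/d\to\infty$ and $n/m\le Cm/d$. We have $m=o(n)$ if $fd/n\to0$, and $m\asymp n$ otherwise. Condition (\ref{A}) implies $p\le Cf$ everywhere and $p\ge f/2$ within $c/f$ of $q$. The law of large numbers for uniform spacings thus gives, w.h.p.\ and for small $\varepsilon$,
\begin{equation}\label{spacing}
|Y_{h+i}-Y_h|\ge\frac{c|i|}{nf}\ \text{ for all }|i|\ge m,\qquad|Y_{h\pm\lceil\varepsilon m\rceil}-Y_h|\le\frac{C\varepsilon m}{nf}.
\end{equation}
If $m=o(n)$, it also gives $nf(Y_{h+i}-Y_h)=i+o_P(m)$ uniformly for $|i|=O(m)$.

Call $j$ \emph{covered} if $\log X_j^tV^{-1}X_j\le v(V^{-1})$. There are at least $h$ covered indices. Let $a\ge0$ be supported on them, with $\sum_ja_j=d$ and $S(a)$ nonsingular. Let $\mu=\tr(V^{-1}S(a))/d$, and let $\nu_i$ be the eigenvalues of $V^{-1}S(a)/\mu$. Then
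\begin{equation}\label{dual}
\begin{split}
0\le\frac1d\sum_i\phi(\nu_i)&=\log\mu-\frac1d\log\det S(a)\\
&\le v(V^{-1})+\log\sum_j\frac{a_j}de^{-Y_j}-\frac1d\log\det S(a).
\end{split}
\end{equation}
This is the duality between covering ellipsoids and D-optimal designs \citep{titterington}, with the gap retained. Note that $v(V^{-1})\le v(I)=Y_h$.

\begin{prop}\label{local}
(a) For every $\varepsilon>0$ there is an $L$ such that, w.h.p., at most $\varepsilon m$ covered indices exceed $h+Lm$.

(b) If $\theta\ge c$, then $\hat A=dV^{-1}/\tr(V^{-1})$ satisfies $\|\log\hat A\|_F\le C$ w.h.p.
\end{prop}

\begin{proof}
(a) We may assume $m=o(n)$. Consider the blocks $h+2^im<j\le h+2^{i+1}m$, $i\ge1$, and put $m_i=\lceil m/i^2\rceil$. A nonempty block has $2^i\le Cm/d$, so that $m_i\ge2d$. Proposition \ref{weights}(a) therefore holds w.h.p.\ for the $m_i$-subsets of all blocks simultaneously, with $\ell\le Ci$. If block $i$ contains $m_i$ covered indices, give them equal weights in (\ref{dual}). By (\ref{spacing}),
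$$\frac{c2^im}{nf}\le Ci^3\Big(\frac dm+\frac1d\Big)\le\frac{Ci^3m}{nf}.$$
This fails for large $i$. Every block with large $i$ thus has at most $m/i^2$ covered indices, and summation gives the claim.

(b) Now $m\asymp nf/d\ge cd^2$ and $m=o(n)$. At least $m$ covered indices exceed $h-m$, and by (a) at least $m/2$ of them are at most $h+Lm$ for a constant $L$. Give $\lceil m/2\rceil$ of these equal weights. Proposition \ref{weights}(a) and (\ref{dual}) yield
$$\sum_i\phi(\lambda_i(S(a)))\le C,\qquad\sum_i\phi(\nu_i)\le d(Y_h-Y_{h-m})+C\le C .$$
Hence $S(a)$ is at bounded distance from both $I$ and $\mu V$ in the Riemannian metric $\|\log(A^{-1/2}BA^{-1/2})\|_F$. So $\|\log(\mu V)\|_F\le C$. It follows that $\tr((\mu V)^{-1})/d=1+O(d^{-1/2})$, which proves (b).
\end{proof}

\subsection{The square root and fourth root phases}

Let $\theta\to0$, so that $m=o(d^2)$ and $m^2\le Cnfd$. Define $y_*$ by $\sum_{j\le h}(Y_j-y_*)_+=d$, and put
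$$a_j^*=(Y_j-y_*)_+\quad(j\le h),\qquad\omega=Y_h-y_*,\qquad\alpha_*^2=|a^*|^2/d .$$
Let $k_*$ be the number of positive $a^*_j$. Then $d/k_*\le\alpha_*^2\le\omega$.

If $fd/n\to0$, the $Y_j$ near $Y_h$ are asymptotically equally spaced. Hence $k_*\sim nf\omega$, $d\sim nf\omega^2/2$ and $|a^*|^2\sim nf\omega^3/3$, which gives
$$\alpha_*^2\sim\frac23\,\omega\sim\Big(\frac{8d}{9nf}\Big)^{1/2}.$$
If $fd/n\ge c$, then (\ref{spacing}) gives $d\ge cn(\omega-C/f)$, so $\omega\le Cd/n$. If $fd/n\to\infty$, tightness shows that all but $o_P(n)$ of the $a_j^*$ equal $(1+o_P(1))\omega$, so $\alpha_*^2\sim d/h$. In all cases, w.h.p.,
$$k_*\asymp m,\qquad\alpha_*^2\asymp\omega\asymp d/m .$$
Thus $\alpha_*$ has the required asymptotics. To prove (\ref{goal}), we construct a good ellipsoid and then show that it leaves almost no gap in (\ref{dual}).

Let $h'=h+\lceil\varepsilon m\rceil$ and $a_j=(Y_j-y_*)_+$ for $j\le h'$. We take $A=I-M(a)$, a perturbation of the identity of the type used in random ellipsoid fitting \citep{kd}. By (\ref{spacing}), $\max_ja_j\le C\omega$ and $|a|^2\le(1+C\varepsilon)d\alpha_*^2$. By (\ref{op}) and (\ref{rip}), $\|M(a)\|_2\toP0$ and $-\log\det A=(\frac12+o_P(1))|a|^2$. Moreover, $U_j^tAU_j=1-a_j+e_j$ with
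$$e_j=\frac{a_j}d-\sum_{i\ne j}a_i\Big((U_i^tU_j)^2-\frac1d\Big),\qquad\e(e_j^2\mid Y_1,\dots,Y_n)\le\frac{3|a|^2}{d^2}\le\frac{C\omega}d .$$
For $j\le h'$, we therefore have $\log X_j^tAX_j\le y_*-(y_*-Y_j)_++e_j$. For each $t\ge0$, at most $C(1+t)m$ of these indices satisfy $Y_j\ge y_*-t\omega$. This follows from (\ref{spacing}) if $m=o(n)$ and is trivial otherwise. By Chebyshev's inequality, the conditional expected number of $j\le h'$ with $\log X_j^tAX_j>y_*+\varepsilon\omega$ is at most
$$\sum_{j\le h'}\frac{C\omega/d}{(\varepsilon\omega+(y_*-Y_j)_+)^2}\le\frac{Cm}{\varepsilon^2\omega d}=o(m),$$
because $\omega d\asymp d^2/m\to\infty$. So w.h.p.\ at least $h$ indices stay below $y_*+\varepsilon\omega$, and
\begin{equation}\label{upper}
v(V^{-1})\le v(A)\le y_*+\big(\tfrac12+C\varepsilon\big)\alpha_*^2 .
\end{equation}

Next, let $j_1<\dots<j_{k_*}$ be the first $k_*$ covered indices above $h-k_*$. Assign to $j_i$ the weight $a^*_{h-k_*+i}$, and note that $Y_{j_i}\ge y_*+a^*_{h-k_*+i}$. Discard the at most $\varepsilon m$ indices above $h+Lm$, with $L$ from Proposition \ref{local}(a), and rescale the weights to have sum $d$. The resulting vector $a$ satisfies, w.h.p.,
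$$|a|^2=(1+O(\varepsilon))d\alpha_*^2,\qquad\log\sum_j\frac{a_j}de^{-Y_j}\le-y_*-(1-C\varepsilon)\alpha_*^2 .$$
Its entries are $O(d/m)$, and it is supported in a set of at most $(C+L)m$ indices determined by the $Y_j$. So Proposition \ref{weights}(b) applies, although $a$ depends on the $U_j$. Inserting this and (\ref{upper}) into (\ref{dual}), we find
$$\frac1d\sum_i\phi(\nu_i)\le C\varepsilon\alpha_*^2,\qquad\log\mu=O(\alpha_*^2).$$
By the multiplicative Lidskii theorem \citep[Section III.4]{bhatia}, the numbers $t_i=\log\lambda_i(S(a))-\log\lambda_i(V)-\log\mu$ are majorized by the $\log\nu_i$. The function $\phi(e^{-|t|})$ is even, convex and at most $\phi(e^t)$. Majorization and Jensen's inequality thus give $d^{-1}\sum_i|t_i|\le C\sqrt\varepsilon\,\alpha_*$. By Proposition \ref{weights}(b), the distance in (\ref{goal}) is w.h.p.\ at most $C\sqrt\varepsilon$. This proves the theorem for $\theta\to0$.

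\subsection{The critical and cube root phases}

From now on $\theta\ge c$, and the sample is no longer ordered. Put $r=\theta^{-1/3}$, so that $r\to r_0\in[0,\infty)$. Identify the traceless symmetric matrices, under the Frobenius product, with $\R^N$, where $N=d(d+1)/2-1$. Write $\hat A=I+r\hat x$.

By Proposition \ref{local}(b), w.h.p.\ $r\|\hat x\|_F\le C$ and $\lambda_1(\hat A)\ge c_0$ for a constant $c_0\in(0,1/2)$. Let $\widetilde\log$ agree with $\log$ on $[c_0,\infty)$ and continue along its tangent below $c_0$. Define
$$z_j=\frac{d(Y_j-q)}{\sqrt2\,r},\qquad b_j(x)=\frac{d}{\sqrt2\,r}\,\widetilde\log(1+rU_j^txU_j),\qquad\xi_j(x)=\frac{d\,U_j^txU_j}{\sqrt2}.$$
The variable $\xi_j(x)$ is centered with subexponential norm at most $C\|x\|_F$, and
$$|b_j(x)-b_j(x')|\le C|\xi_j(x-x')|,\qquad|b_j(x)-\xi_j(x)|\le Cr\,\xi_j(x)^2/d .$$
By (\ref{A}), $z_j$ has the density $(\Lambda/n)g(z)$, where
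$$\Lambda=\sqrt2\,d^2/r^2,\qquad g\le C,\qquad|g(z)-1|\le C(fr/d)|z|=o(r)|z| .$$
Let $Q(x)$ be the $h$-th smallest of the $z_j+b_j(x)$, and put
$$H(x)=\frac{Q(0)-Q(x)}r,\qquad D(x)=-\frac{\log\det(I+rx)}{r^2}.$$
Whenever $\lambda_1(I+rx)\ge c_0$, the criterion (\ref{crit}) becomes
\begin{equation}\label{gain}
\frac d{r^2}\big(v(I)-v(I+rx)\big)=\sqrt2\,H(x)-D(x).
\end{equation}
Also, $Q(0)=O_P(\sqrt n/\Lambda)=O_P(\theta^{-1/6}(fd)^{-1/2})=o_P(1)$.

We express $H$ through a sum of independent terms. Fix $\kappa\in(0,1]$. Let $\psi$ be continuous, equal to $0$ on $(-\infty,-\kappa r]$, equal to $1$ on $[0,\infty)$, and linear in between. Put
$$Z(x,t)=\frac1{\Lambda r}\sum_{j=1}^n\big\{\psi(t-z_j-b_j(x))-\psi(t-z_j)\big\}.$$
The count $K(t)=\#\{j:z_j\le t\}-\#\{j:z_j\le0\}$ has mean $\Lambda t+o(\Lambda r)t^2$. The maximal inequality for empirical distribution functions, applied on dyadic intervals, gives $\sup_t|K(t)-\e K(t)|/(1+|t|)=O_P(\sqrt\Lambda)=o_P(\Lambda r)$. Hence
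$$\sum_j\psi(Q(0)-ru-z_j)=h-\Lambda r\big(u-\kappa/2+e(u)\big),$$
where $e(u)=o_P(1)(1+r^2u^2)$ uniformly in $u$. Since $\psi$ lies between two indicator functions, we obtain for all $x$ and $u$
\begin{equation}\label{sandwich}
H(x)\ge u\ \Rightarrow\ Z(x,Q(0)-ru)\ge u-\frac\kappa2+e(u)\ \Rightarrow\ H(x)\ge u-\kappa .
\end{equation}
Let $G_j$ be i.i.d.\ standard normal vectors in $\R^N$, independent of the sample. Let $Z^G$ be defined like $Z$, with $\langle G_j,x\rangle$ in place of $b_j(x)$.

\begin{prop}\label{chain}
We have $\e Z(x,t)=o(1)(1+\|x\|_F^2+t^2)$ uniformly. W.h.p., for all $\rho\ge1$, the values of $Z-\e Z$ at any two points of $\{\|x\|_F+|t|\le\rho\}$ at distance $\delta$ differ by at most $C\kappa^{-1/2}(\delta\rho)^{1/3}$. The same holds for $Z^G$. Moreover, there is a constant $\rho_0\ge1$ such that $\|\hat x\|_F\le\rho_0$ w.h.p.
\end{prop}

\begin{proof}
The first claim follows from $\int\{\psi(t-z-b)-\psi(t-z)\}\,\mathrm dz=-b$, from $|\e b_j(x)|\le Cr\|x\|_F^2/d$ and from the bound on $g-1$.

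An increment of a summand consists of two terms $\psi(\tau-z_j)-\psi(\tau'-z_j)$, where $\tau,\tau'$ are independent of $z_j$ and $\tau-\tau'$ has subexponential norm at most $C\delta$. For $k\ge2$,
\begin{align*}
n\,\e|\psi(\tau-z_j)-\psi(\tau'-z_j)|^k&\le C\Lambda\,\e\Big[|\tau-\tau'|\min\Big\{1,\frac{|\tau-\tau'|}{\kappa r}\Big\}^{k-2}\Big]\\
&\le C\,k!\,\Lambda\delta\,\Big(C\min\Big\{1,\frac\delta{\kappa r}\Big\}\Big)^{k-2}.
\end{align*}
Recall that $\Lambda r^2\asymp N$. For $y\ge1$, Bernstein's inequality bounds the increment of $Z-\e Z$ by
$$C\big(\sqrt{\delta y}+y\min\{r,\delta/\kappa\}\big)\le Cy\sqrt{\delta/\kappa},$$
outside an event of probability $2e^{-yN}$. Chain along dyadic nets in $\R^{N+1}$, taking $y=C\log(8\rho^2/\delta)$ at scale $\delta$, and sum the failure probabilities over dyadic $\delta$ and $\rho$. This gives the modulus $C\sqrt{\delta/\kappa}\,\log(8\rho^2/\delta)\le C\kappa^{-1/2}(\delta\rho)^{1/3}$. The proof for $Z^G$ is identical.

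Finally, (\ref{gain}) gives $\sqrt2H(\hat x)\ge D(\hat x)\ge c\|\hat x\|_F^2$. Use (\ref{sandwich}) with $\kappa=1$ and $u=c\|\hat x\|_F^2/\sqrt2$, so that $ru\le C\|\hat x\|_F$. As $Z(0,t)=0$,
$$c\|\hat x\|_F^2\le1+o_P(1)(1+\|\hat x\|_F^2)+C(1+\|\hat x\|_F)^{2/3},$$
which bounds $\|\hat x\|_F$.
\end{proof}

The variable $\xi_j(x)$ is nearly normal only if no eigenvalue of $x$ dominates, so we split off the large eigenvalues. Let
$$\cF=\{y\in\R^N:\|y\|_F=1,\ \|y\|_2\le d^{-1/8}\}.$$
Let $\cS$ consist of the $s\in\R^N$ with $\|s\|_F\le\rho_0$ that lie within Frobenius distance $3d^{-1/8}$ of a matrix of rank at most $\rho_0^2\sqrt d$. At each fixed scale, $\cS$ has a net of size $e^{O(d^{3/2})}=e^{o(N)}$.

Divide the eigenvalues of $\hat x$ according to whether their absolute values exceed $d^{-1/4}$, and make both parts traceless. The correction has Frobenius norm $O(d^{-1/4})$. If the part with small eigenvalues has norm below $2d^{-1/8}$, merge it with the other part. This yields $\hat s\in\cS$, $\hat y\in\cF$ and $\hat\rho\in[0,\rho_0]$ with
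\begin{equation}\label{split}
\hat x=\hat s+\hat\rho\hat y,\qquad D(\hat x)\ge\hat\rho^2/2+c\|\hat s\|_F^2-o(1).
\end{equation}

We now compare $H$ with a field $H^*$ whose law is invariant under \emph{all} rotations of $\R^N$. If $r_0=0$, let $\cL$ be L\'evy's Brownian motion on $\R^N$, the centered Gaussian field with $\cL(0)=0$ and $\e(\cL(x)-\cL(x'))^2=\|x-x'\|_F$, and put
$$H^*=\cL/(\pi^{1/4}d).$$
If $r_0>0$, fix a large $T$ and let $J=\{j:|z_j|\le T\}$ and $h^*=\#\{j\in J:z_j\le0\}$. In this case put
$$H^*(x)=-\frac1r\Big(h^*\text{-th smallest of }z_j+\langle G_j,x\rangle,\ j\in J\Big).$$
The comparison uses Lindeberg's method for a smoothed maximum, as in \citet{chatterjee}. For related universality results, see \citet{ms} and, for quadratic forms, \citet{bm}.

\begin{prop}\label{univ}
Let $B\subset\cF$ be a nonempty deterministic set depending on $d$, and let $\Gamma_B(\rho)=\sup_{y\in B}H(\rho y)$ for $\rho\in[0,\rho_0]$.

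(a) The process $\Gamma_B$ is asymptotically equicontinuous in probability. Uniformly in $s\in\cS$ and $\rho$,
$$\sup_{y\in B}H(s+\rho y)=\Gamma_B(\rho)+o_P(1).$$

(b) For each $\rho$, we have $\Gamma_B(\rho)=\sup_{y\in B}H^*(\rho y)+o_P(1)$ if $r_0=0$. If $r_0>0$, this holds with an additional error $O(T^{-2})$.
\end{prop}

\begin{proof}
Put $Z^*=H^*$ if $r_0=0$, and $Z^*=Z^G(\cdot,0)$ otherwise. We first show that, for fixed $\kappa$ and bounded deterministic $t$, uniformly in $s$ and $\rho$,
\begin{equation}\label{lind}
\sup_{y\in B}Z(s+\rho y,t)=\sup_{y\in B}Z^*(\rho y)+o_P(1).
\end{equation}
In this part of the proof, constants may depend on all fixed parameters.

Both fields are asymptotically equicontinuous, by Proposition \ref{chain} and, for $\cL$, by Dudley's bound. We may thus fix $\rho$, replace $\rho B$ by a net $B'$ of size $e^{O(N)}$, and replace $\cS$ by a net of size $e^{o(N)}$. The summands of $\Lambda rZ$ and $\Lambda rZ^G$ are bounded by $1$, their total variance is $O(\Lambda)$, and the expected maximum of each sum over $B'$ is $O(\Lambda r)$. By Talagrand's two-sided inequality \citep{kr}, each maximum in (\ref{lind}) deviates from its mean by $\varepsilon$ with probability at most $2e^{-c\varepsilon^2N}$. For $\cL$, the same follows from Gaussian concentration. So it is enough to compare expectations for an arbitrary deterministic sequence $s$.

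Replace the maximum over $B'$ by $(\beta N)^{-1}\log\sum_{y\in B'}\exp(\beta N\,\cdot\,)$. The error is $O(1/\beta)$, and $\beta$ is large but fixed. Both $\beta NZ(s+y,t)$ and $\beta NZ^*(y)$ are sums of $n$ i.i.d.\ processes, if we write $\cL$ as a sum of $n$ rescaled copies. Denote generic summands by $X(y)$ and $X^*(y)$. Thus
$$X(y)=\beta'\{\psi(t-z-b(s+y))-\psi(t-z)\},\qquad\beta'=\frac{\beta N}{\Lambda r}\asymp r .$$
Exchanging the summands one at a time, we need to prove
\begin{equation}\label{one}
n\,\big|\e\log\langle e^X\rangle-\e\log\langle e^{X^*}\rangle\big|=o(N),
\end{equation}
uniformly over averages $\langle\cdot\rangle$ with respect to deterministic probability measures on $B'$. Write $U$ as a normalized Gaussian vector. Since $\|y\|_2\to0$ uniformly on $B'$, the central limit theorem shows that the finite-dimensional laws of $\xi(y)$ approach those of $\langle G,y\rangle$, uniformly in the chosen points of $B'$.

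Let $r_0=0$. Taylor's formula gives
$$\log\langle e^X\rangle=\langle X\rangle+\tfrac14\big\langle(X(y)-X(y'))^2\big\rangle+O\big(\langle|X|^3e^{|X|}\rangle\langle e^{|X|}\rangle\big),$$
where $y,y'$ are independent draws. After taking expectations and multiplying by $n$, the remainder is $O(r^3\Lambda)=o(N)$ for $X$. For $X^*$ it is $O(n(N/n)^{3/2})=o(N)$, because $n\ge cd^3/f$. The linear terms contribute $o(N)$ by Proposition \ref{chain}. Finally,
\begin{align*}
n\,\e(X(y)-X(y'))^2&=\beta'^2\Lambda\big(\e|\xi(y-y')|+o(1)\big)\\
&=\frac{\beta^2N^2}{\sqrt\pi\,d^2}\|y-y'\|_F+o(N),
\end{align*}
and the main term is $n\,\e(X^*(y)-X^*(y'))^2$. This proves (\ref{one}).

Let $r_0>0$, so that $\Lambda\asymp N$. We have
$$n\,\e\log\langle e^X\rangle=\Lambda\,\e\int\log\langle e^X\rangle\,g(z)\,\mathrm dz .$$
On uniformly bounded functions, $\log\langle e^X\rangle$ is Lipschitz for the norm $\langle|X|\rangle$. For given $z$, we have $\e\langle|X|\rangle\le Ce^{-c|z|}$. So we may replace $g$ by $1$ and $b(s+y)$ by $\xi(s)+\xi(y)$, at a cost $o(N)$. Now subtract $X(0)$, whose integral $-\beta'\xi(s)$ has mean zero, and shift $z$ by $t-\xi(s)$. This leaves
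$$\Lambda\int\e\log\Big\langle\exp\big(\beta'\{\psi(-z-\xi(y))-\psi(-z)\}\big)\Big\rangle\,\mathrm dz ,$$
in which $s$ and $t$ no longer occur. Approximate the logarithm by a polynomial on $[e^{-\beta'},e^{\beta'}]$. For each $z$, the integrand then depends only on finite-dimensional laws of $\xi$, up to an arbitrarily small error. By dominated convergence, we may replace $\xi(y)$ by $\langle G,y\rangle$. The same reduction applies to $X^*$, so (\ref{one}) and (\ref{lind}) follow. The argument also proves (\ref{lind}) with $Z^G(\rho y,t)$ on the left.

By Proposition \ref{chain}, the term $Q(0)=o_P(1)$ can be dropped from the argument of $Z$ in (\ref{sandwich}). Apply (\ref{lind}) with $t=-ru$ for $u$ in a finite grid of mesh $\kappa$. Its right side does not depend on $u$. Hence, uniformly in $s$ and $\rho$,
\begin{equation}\label{HZ}
\sup_{y\in B}H(s+\rho y)=\sup_{y\in B}Z^*(\rho y)+O(\kappa)+o_P(1).
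\end{equation}
As $\kappa$ is arbitrary, this proves (a), and also (b) for $r_0=0$.

It remains to prove (b) for $r_0>0$. Comparing (\ref{HZ}) with its case $\kappa=1$ shows that both sides are w.h.p.\ bounded by a constant independent of $\kappa$. So only $|u|\le C$ matters. For such $u$, the implications (\ref{sandwich}) hold for $H^*$, with $0$ in place of $Q(0)$ and with $Z$ replaced by the part of $Z^G$ indexed by $J$. For large $T$, a summand with $j\notin J$ vanishes unless $|\langle G_j,x\rangle|\ge|z_j|/2$. The number of such summands is at most $16\Delta(x)^2/T^2$, where
$$\Delta(x)=\Big(\sum_j\big(|\langle G_j,x\rangle|-\tfrac14|z_j|\big)_+^2\Big)^{1/2}=\sup_{|a|\le1}\sum_j\big(a_j\langle G_j,x\rangle-\tfrac14|a_jz_j|\big).$$
Given the $z_j$, the Sudakov--Fernique inequality bounds the expectation of $\sup_{\|x\|_F\le\rho_0}\Delta(x)$ by
$$\rho_0\sqrt{2N}+\Big(\sum_j\e\big(\sqrt2\rho_0|g_0|-\tfrac14|z_j|\big)_+^2\Big)^{1/2},$$
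where $g_0$ is standard normal. This is w.h.p.\ $O(\sqrt N+\sqrt\Lambda)=O(\sqrt N)$, and Gaussian concentration gives the same bound for the supremum itself. Restricting $Z^G$ to $J$ therefore changes it by $O(T^{-2})$, uniformly in $x$. So (\ref{HZ}) with $s=0$ holds for $H^*$ with this extra error, and (b) follows.
\end{proof}

A unique maximizer of a rotation invariant field on the sphere is uniformly distributed, and so has a semicircular spectrum. Proposition \ref{univ} transfers only maximal values, however, so we need this conclusion for all near-maximizers. We obtain it by a planting argument, in the spirit of \citet{aco}, that acts only on the linear part of the field. Let
$$B_\varepsilon=\big\{y\in\R^N:\|y\|_F=1,\ W_2(F^{\sqrt d\,y},w)\ge\varepsilon\big\},\qquad0<\varepsilon<1 .$$

\begin{prop}\label{plant}
Let $\Psi(y)=\Psi_0(y)+\langle\eta,y\rangle$, where $\Psi_0$ is a continuous random field on the unit sphere of $\R^N$ with rotation invariant law, and $\eta$ is independent of $\Psi_0$ and centered normal with covariance $\sigma^2I/N$, $\sigma>0$. Then, w.h.p., $\Psi$ attains its maximum in $\cF$ and
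$$\max_{B_\varepsilon}\Psi\le\max\Psi-c\,\varepsilon^4\sigma .$$
\end{prop}

\begin{proof}
Given $\Psi_0$, the maximum over a compact set is a convex function of $\eta$. It is differentiable almost everywhere, so the maximizer is a.s.\ unique. The global maximizer is therefore uniform on the sphere, and lies in $\cF$ w.h.p. The function $W_2(F^{\sqrt d\,y},w)$ is $1$-Lipschitz in $y$ by the Hoffman--Wielandt inequality. By Wigner's theorem and concentration on the sphere, the global maximizer lies in $B_{\varepsilon/2}$ with probability at most $e^{-c_1\varepsilon^2N}$ for large $d$, where $0<c_1\le1$.

Put $t=c_1\varepsilon^2\sigma/4$ and $\delta=t\varepsilon^2/8$. Given $\Psi_0$, let $E$ be the set of $\eta$ such that $|\eta|\le2\sigma$, the maximizer $y(\eta)$ over $B_\varepsilon$ is unique, and $\Psi(y(\eta))\ge\max\Psi-\delta$. Consider the map $\tau(\eta)=\eta+ty(\eta)$ on $E$. Optimality gives $\langle y(\eta)-y(\eta'),\eta-\eta'\rangle\ge0$. Thus $\tau$ does not decrease distances, and hence does not decrease Lebesgue measure. The normal density at $\tau(\eta)$ is at least $e^{-3Nt/\sigma}$ times that at $\eta$.

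If $y'$ maximizes the field with linear part $\tau(\eta)$, then
$$\Psi(y')+t\langle y(\eta),y'\rangle\ge\Psi(y(\eta))+t .$$
So $t\|y'-y(\eta)\|_F^2/2\le\delta$, which implies $y'\in B_{\varepsilon/2}$. In other words, $\tau$ maps $E$ into the event that the global maximizer lies in $B_{\varepsilon/2}$. Averaging over $\Psi_0$, we get
$$P(\eta\in E)\le e^{3Nt/\sigma-c_1\varepsilon^2N}=e^{-c_1\varepsilon^2N/4}.$$
Since $|\eta|\le2\sigma$ w.h.p., the claim follows.
\end{proof}

For $\rho>0$, the field $\Psi(y)=H^*(\rho y)$ has the required form. If $r_0>0$, condition on the $z_j$. An order statistic commutes with a common shift, and the mean $\bar G$ of the $G_j$, $j\in J$, is independent of the $G_j-\bar G$. We may therefore take $\eta=-\rho\bar G/r$. Since $|J|\sim2\Lambda T$, this gives $\sigma\asymp\rho/\sqrt T$. If $r_0=0$, note that on the unit sphere
\begin{equation}\label{mixture}
\e\,\cL(y)\cL(y')=1-\frac1{\sqrt2}+\frac1{\sqrt2}\,\zeta(\langle y,y'\rangle),\qquad\zeta(t)=1-\sqrt{1-t}.
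\end{equation}
The power series $\zeta(t)=t/2+t^2/8+\dots$ has nonnegative coefficients. So $\cL$ is a sum of independent rotation invariant Gaussian fields, one for each power. The linear one and Brownian scaling give $\sigma\asymp\sqrt\rho$.

Equation (\ref{mixture}) also identifies $\cL$ with a mixed spherical spin glass. This link for fields with isotropic increments is studied by \citet{fs} and \citet{klimovsky}. We need the following explicit value.

\begin{prop}\label{levy}
As $N\to\infty$, $\ N^{-1/2}\max_{\|y\|_F=1}\cL(y)\toP(27/2)^{1/4}$.
\end{prop}

\begin{proof}
By (\ref{mixture}), we must show that the limit is $3^{3/4}$ for the field with covariance $\zeta(\langle y,y'\rangle)$. Let $\zeta_k$ be the Taylor polynomial of $\zeta$ of degree $k$. The remainder field has increment variances at most $\min\{4(1-\zeta_k(1)),C\|y-y'\|_F\}$. By Dudley's bound, its contribution vanishes as $k\to\infty$, uniformly in $N$.

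For the polynomial $\zeta_k$, the zero temperature Parisi formula (\citealp[Theorem 1]{cs}; see also \citealp{jt}) states that the normalized maximum converges to
$$\inf_\chi\ \frac12\Big\{\zeta_k'(0)\chi(0)+\int_0^1\Big(\zeta_k''(t)\chi(t)+\frac1{\chi(t)}\Big)\mathrm dt\Big\}.$$
The infimum is over continuous, positive, nonincreasing and concave $\chi$ on $[0,1]$. Here the linear term acts, by rotation invariance, as an external field of squared strength $\zeta_k'(0)=1/2$.

Let $\zeta_*(t)=\zeta''(\max\{t,2/3\})$. Then
$$\int_0^1\sqrt{\zeta_*(t)}\,\mathrm dt=3^{-1/4}+2\cdot3^{-1/4}=3^{3/4}.$$
The tangent to the convex function $\zeta'$ at $2/3$ passes through the origin. So $\zeta'(t)\ge t\zeta''(2/3)$, with equality at $t=2/3$. For nonincreasing $\chi\ge0$, integration by parts gives
$$\zeta'(0)\chi(0)+\int_0^{2/3}\zeta''\chi\ \ge\ \int_0^{2/3}\zeta_*\chi ,$$
with equality if $\chi$ is constant on $[0,2/3]$. For large $k$, we have $\zeta_k''\ge(1-\varepsilon)\zeta''$ on $[0,1-\varepsilon]$. By the arithmetic-geometric mean inequality, the infimum is then at least $\sqrt{1-\varepsilon}\int_0^{1-\varepsilon}\sqrt{\zeta_*}$.

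Conversely, $\zeta_*^{-1/2}=2\min\{1/3,1-t\}^{3/4}$ is concave and nonincreasing. Take $\chi=\zeta_*^{-1/2}+\varepsilon$, let $\varepsilon\to0$ and use $\zeta_k''\le\zeta''$. This bounds the infimum by $\int_0^1\sqrt{\zeta_*}$.
\end{proof}

We can now complete the proof. The point $\hat x$ makes (\ref{gain}) at least as large as any $\rho y$ with $y\in\cF$ and $\rho\le\rho_0$ does, and $D(\rho y)=\rho^2/2+o(1)$. By (\ref{split}) and Proposition \ref{univ}(a), on the event $\hat y\in B$,
\begin{equation}\label{final}
\max_{0\le\rho\le\rho_0}\Big\{\sqrt2\,\Gamma_\cF(\rho)-\frac{\rho^2}2\Big\}\le\sqrt2\,\Gamma_B(\hat\rho)-\frac{\hat\rho^2}2-c\|\hat s\|_F^2+o_P(1).
\end{equation}
Taking $B=\cF$ shows that $\|\hat s\|_F\toP0$ and that $\hat\rho$ attains the maximum on the left up to $o_P(1)$.

If $r_0=0$, Propositions \ref{univ}--\ref{levy} and Brownian scaling give, uniformly in $\rho$,
$$\sqrt2\,\Gamma_\cF(\rho)-\frac{\rho^2}2\toP\Big(\frac{27}{2\pi}\Big)^{1/4}\sqrt\rho-\frac{\rho^2}2 .$$
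The limit has a unique maximizer, and therefore
\begin{equation}\label{radius}
\hat\rho\toP\Big(\frac{27}{32\pi}\Big)^{1/6}.
\end{equation}

If $r_0>0$, evaluate $\Psi(y)=H^*(\rho y)$ at $y=\eta/|\eta|$. The linear part contributes $(1+o_P(1))\sigma$. The rest has the law of $\Psi_0(y_0)=H^*(\rho y_0)+o_P(1)$ for a fixed $y_0\in\cF$. This is $O(T^{-2})+o_P(1)$ by Proposition \ref{univ}(b) and (\ref{HZ}) with $B=\{y_0\}$, since $Z^*(\rho y_0)$ has mean $o(1)$ and variance $O(1/N)$. As $\Psi$ attains its maximum in $\cF$, we get $\Gamma_\cF(\rho)\ge c\rho/\sqrt T-C/T^2$ w.h.p. Choosing $T$ large and $\rho=c/\sqrt T$ bounds the left side of (\ref{final}) away from zero. Since $\Gamma_\cF(0)=0$, equicontinuity yields a constant $\rho_1>0$ with $\hat\rho\ge\rho_1$ w.h.p. By (\ref{radius}), such a constant also exists for $r_0=0$.

Now take $B=B_\varepsilon\cap\cF$, unless this set is empty. For $\rho\in[\rho_1,\rho_0]$, Propositions \ref{univ}(b) and \ref{plant} bound $\Gamma_\cF(\rho)-\Gamma_B(\rho)$ from below, w.h.p., by $c\varepsilon^4$ if $r_0=0$ and by $c\varepsilon^4/\sqrt T-C/T^2$ if $r_0>0$. The latter is positive for large $T$. By equicontinuity, a positive lower bound holds for all these $\rho$ simultaneously. In view of (\ref{final}), $P(\hat y\in B_\varepsilon)\to0$ for every $\varepsilon$. That is,
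$$W_2\big(F^{\sqrt d\,\hat y},w\big)\toP0 .$$

Finally, $\|\hat x\|_2\toP0$ and $V=\det(I+r\hat x)^{1/d}(I+r\hat x)^{-1}$, so
$$\|\log V+r\hat\rho\hat y\|_F=o_P(r).$$
As $w$ is symmetric, (\ref{goal}) holds with $\alpha_*=r\hat\rho/\sqrt d=\hat\rho\sqrt d\,(nf)^{-1/3}$. For $\theta\to\infty$, (\ref{radius}) gives the third expression for $\alpha_0$. For $\theta$ with a positive finite limit, $\rho_1\le\hat\rho\le\rho_0$ gives the stated order. The theorem is proved.

\section{Outlook for future research}\label{outlook}

The theorem describes the bulk of the spectrum. For Tyler's estimator, \citet{fg} also show that the standardized extreme eigenvalues tend to $\pm2$. We have not proved this for the MVE, because a single moderately displaced eigenvalue changes the criterion by less than the error of our comparison. We have also taken the center as known. Estimating it adds only $d$ parameters to about $d^2/2$, and we expect the theorem to remain valid.

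When $nf/d^3$ has a positive finite limit, we have identified the limit law and the order of its width, but not the constant. Proposition \ref{univ} reduces this question to maximizing an order statistic of affine Gaussian functions over a sphere. Its solution should interpolate between the fourth root and cube root constants.

Lastly, Propositions \ref{plant} and \ref{levy} use little about ellipsoids. The least median of squares and maximum score estimators also lead to Gaussian fields with Brownian increments. The same approach may therefore give their exact errors in growing dimension.

\end{document}
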